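# A short convergence proof, with a corrected step range, for a non-interior point algorithm for second-order cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, He and Sun stated that their projection algorithm for strictly feasible primal-dual second-order cone programs is globally convergent for every step parameter $\gamma\in(0,2)$. Their proof leaves out a projection that the algorithm applies to each primal iterate. By expanding a single inner product, we prove convergence of the whole sequence whenever the optimality conditions are solvable. This holds for all $\gamma\in(0,2)$ without that projection, and for $0<\gamma<2-\|A\|/\sqrt{1+\|A\|^2}$ with it, where $A$ is the constraint matrix. The second range always contains the full step $\gamma=1$. Some restriction is necessary: for each $\gamma\in[1.999,2)$ we give a strictly feasible problem in three variables on which the printed algorithm cycles.

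*Keywords:* second-order cone programming, non-interior point algorithm, projection, global convergence, counterexample

*MSC 2020:* 90C25, 90C30, 65K05

## 1. Introduction

Let $\mathcal Q=\{(x_0;\bar x)\in\mathbb R\times\mathbb R^{n-1}: x_0\geqslant\|\bar x\|\}$ be the second-order cone. It is closed, convex and self-dual. The data $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $c\in\mathbb R^n$ define the programs

$$\text{(P)}\quad \min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal Q\},\qquad \text{(D)}\quad\max\{\langle b,y\rangle: A^Ty+s=c,\ s\in\mathcal Q\}.$$

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $P_{\mathcal Q}$ for the Euclidean projection onto $\mathcal Q$. By weak duality, $w=(x,y,s)$ solves both programs if

$$Ax=b,\qquad A^Ty+s=c,\qquad x,s\in\mathcal Q,\qquad\langle x,s\rangle=0.\tag{1}$$

Fang, He and Sun [4] proposed an iteration for (1) with a parameter $\gamma\in(0,2)$. Their main result, [4, Theorem 4.1], asserts that under strict feasibility the iterates are bounded and all accumulation points solve (1). Their algorithm overwrites $x^k$ by $P_{\mathcal Q}(x^k)$ in every iteration; we call this the *projected version*. Their estimate [4, (34)] concerns the new iterate before it is overwritten, yet [4, (36)] chains these estimates as though no overwriting occurred. Their argument therefore addresses the *plain version*, which omits this operation.

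The plain version belongs to the projection and contraction methods of B. S. He [5], [6]; see also Solodov and Tseng [10]. After a change of variables it is also relaxed Douglas–Rachford splitting [3], [8], so its convergence is known. The shortest earlier argument we know is He's, which shows that a weighted distance to each solution decreases. We use the same mechanism, but express everything through the step instead of the residual. The needed inequality is then the expansion of one inner product into four terms, and it handles the projected version too.

The results are as follows.

(i) If (1) is solvable, the plain version converges to a solution for every $\gamma\in(0,2)$. This is the full conclusion of [4, Theorem 4.1], with convergence of the whole sequence, for the iteration analyzed there.

(ii) If (1) is solvable, the projected version converges to a solution for $0<\gamma<2-\|A\|/\sqrt{1+\|A\|^2}$, and in particular for $0<\gamma\leqslant1$.

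(iii) For every $\gamma\in[1.999,2)$, the projected version can cycle between two non-solutions of a strictly feasible problem.

Thus we do not prove [4, Theorem 4.1] in its literal form, for the projected version and all $\gamma\in(0,2)$. By (iii), **that statement is false**.

The norm used for (ii) was suggested by the block diagonal metrics of primal-dual methods with a correction step; see Latafat and Patrinos [7]. An additional projection in a different primal-dual method is studied in [2]. We are not aware of an earlier statement of (ii) or (iii).

Section 2 recalls the projection form of complementarity, and Section 3 defines the two versions. Section 4 proves (i) and (ii), Section 5 proves (iii), and Section 6 records what remains open.

## 2. Projection form of the optimality conditions

Call two vectors *complementary* if they lie in $\mathcal Q$ and are orthogonal. The following is a case of Moreau's decomposition [9].

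**Lemma 2.1.** *Vectors $p,s\in\mathbb R^n$ are complementary if and only if $s=P_{\mathcal Q}(s-p)$.*

*Proof.* The equation holds exactly when $s\in\mathcal Q$ and $\langle p,q-s\rangle\geqslant0$ for all $q\in\mathcal Q$. Complementary vectors satisfy this condition. Conversely, $q=0$ and $q=2s$ give $\langle p,s\rangle=0$, and then self-duality gives $p\in\mathcal Q$. $\square$

The hypothesis of [4] is strict feasibility.

**Assumption 2.1.** (P) has a feasible point with $x\in\operatorname{int}\mathcal Q$, and (D) has one with $s\in\operatorname{int}\mathcal Q$.

Under this assumption, the conic strong duality theorem [1] says that both optimal values are attained and are equal. Hence (1) is solvable, which is all that we shall use.

## 3. The two versions of the algorithm

For $z=(x,y)\in\mathbb R^n\times\mathbb R^m$, put $s(z)=P_{\mathcal Q}(c-A^Ty-x)$ and define $d(z)=(u,v)$ by

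$$u-A^Tv=s(z)+A^Ty-c,\qquad Au+v=b-Ax.\tag{2}$$

The matrix of this system is the identity plus a skew-symmetric matrix, so it is invertible for every $A$. Thus $s(\cdot)$ and $d(\cdot)$ are well defined and continuous.

**Algorithm 3.1.**

*Step 0.* Take any $z^0=(x^0,y^0)$ and $\gamma\in(0,2)$, and let $k=0$.

*Step 1 (projected version only).* Replace $x^k$ by $P_{\mathcal Q}(x^k)$.

*Step 2.* Record $s^k=s(z^k)$ and $w^k=(x^k,y^k,s^k)$.

*Step 3.* Put $z^{k+1}=z^k+\gamma d(z^k)$, increase $k$ by one, and return to Step 1.

From now on $z^k$ denotes the value used in Step 2. Then

$$z^{k+1}=\Pi\bigl(z^k+\gamma d(z^k)\bigr),$$

where $\Pi$ is the identity in the plain version and $\Pi(x,y)=(P_{\mathcal Q}(x),y)$ in the projected version.

*Remark 3.1.* The projected version is [4, Algorithm 3.1] without its stopping test, which we omit in order to discuss infinite sequences. That test compares the squared norm of the right-hand side of (2) with a positive tolerance.

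## 4. Global convergence

**Lemma 4.1.** *Let $(x^*,y^*,s^*)$ solve (1) and put $z^*=(x^*,y^*)$. For any $z$, write $d(z)=(u,v)$ and $z+d(z)-z^*=(\xi,\eta)$. Then $A\xi=-v$ and*

$$\langle\xi,u\rangle+\langle\eta,v\rangle+\langle A^T\eta,A^Tv\rangle+\langle A\xi,Au\rangle\leqslant0.\tag{3}$$

*Proof.* By Lemma 2.1, $s=s(z)$ and $p=s-(c-A^Ty-x)$ are complementary. Hence

$$\langle p-x^*,s-s^*\rangle=-\langle p,s^*\rangle-\langle x^*,s\rangle\leqslant0.$$

Equations (1) and (2) give

$$p-x^*=\xi-A^Tv,\qquad s-s^*=u-A^T\eta,\qquad A\xi=-v.$$

Expanding $\langle\xi-A^Tv,\,u-A^T\eta\rangle$ and using $A\xi=-v$ in the two mixed terms gives the left-hand side of (3). $\square$

The terms of (3) tell us which inner product to use. We keep all four for the plain version and the first three for the projected version.

**Theorem 4.1.** *Suppose that (1) is solvable, as it is under Assumption 2.1. Put $\theta=0$ for the plain version and $\theta=\|A\|/\sqrt{1+\|A\|^2}$ for the projected version. If $0<\gamma<2-\theta$, then from any starting point $\{w^k\}$ converges to a solution of (1). In particular, it is bounded, and its only accumulation point solves (P) and (D).*

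*Proof.* Let $\kappa=1$ for the plain version and $\kappa=0$ for the projected version. Define the inner product

$$[(x,y),(x',y')]=\langle x,x'\rangle+\langle y,y'\rangle+\langle A^Ty,A^Ty'\rangle+\kappa\langle Ax,Ax'\rangle,$$

with norm $|\cdot|$. In either version $\Pi$ is nonexpansive in this norm, because for $\kappa=0$ the $x$-part of the norm is Euclidean.

In the notation of Lemma 4.1, with $d=d(z)$, we have

$$2[z+d-z^*,d]\leqslant\theta|d|^2.\tag{4}$$

For $\kappa=1$ this is (3). For $\kappa=0$, (3) and $A\xi=-v$ bound the left-hand side by

$$2\langle u,A^Tv\rangle\leqslant2\theta\|u\|\sqrt{\|v\|^2+\|A^Tv\|^2}\leqslant\theta|d|^2.$$

Here we used $\|A^Tv\|^2\leqslant\theta^2(\|v\|^2+\|A^Tv\|^2)$, which is a rearrangement of $\|A^Tv\|^2\leqslant\|A\|^2\|v\|^2$.

Write $d^k=d(z^k)$. Since $\Pi(z^*)=z^*$, inequality (4) gives

$$\begin{aligned}|z^{k+1}-z^*|^2&\leqslant|z^k+\gamma d^k-z^*|^2\\&=|z^k-z^*|^2+2\gamma[z^k+d^k-z^*,d^k]-\gamma(2-\gamma)|d^k|^2\\&\leqslant|z^k-z^*|^2-\gamma(2-\theta-\gamma)|d^k|^2.\end{aligned}\tag{5}$$

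So $\{z^k\}$ is bounded and $d^k\to0$.

Let $\hat z=(\hat x,\hat y)$ be an accumulation point and put $\hat s=s(\hat z)$. By continuity $d(\hat z)=0$, so (2) gives $A\hat x=b$ and $A^T\hat y+\hat s=c$. Therefore $\hat s=P_{\mathcal Q}(\hat s-\hat x)$, and $(\hat x,\hat y,\hat s)$ solves (1) by Lemma 2.1. Taking $z^*=\hat z$ in (5) shows that $|z^k-\hat z|$ is nonincreasing. It tends to zero along a subsequence, so $z^k\to\hat z$ and $s^k\to\hat s$. $\square$

*Remark 4.1.* Under the hypotheses of the theorem, $d^k\to0$ implies that the stopping test of [4] is met after finitely many iterations.

## 5. An exact counterexample

This section is not needed for Theorem 4.1. It shows why the projected version cannot be given the range $(0,2)$.

**Problem 1.** Fix $\gamma\in[1.999,2)$ and put

$$\alpha=2-\gamma,\qquad\beta=553.5+1710\alpha,\qquad\lambda=\sqrt{1-\alpha\beta}.$$

Since $0<\alpha\leqslant10^{-3}$, we have $\alpha\beta<1$ and $\lambda>0$. Take $n=3$, $m=1$ and

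$$a=(60;61;-25),\qquad A=\frac{a^T}{\lambda},\qquad b=\frac{3630+\beta}{\lambda},\qquad c=(37;30;-19).$$

**Proposition 5.1.** *Problem 1 satisfies Assumption 2.1. Started at $x^0=(30;30;0)$, $y^0=0$ with the given $\gamma$, the projected version has period two, and neither accumulation point solves (1).*

*Proof.* The point $((3630+\beta)/60;0;0)$ is strictly feasible for (P). The pair $(y,s)=(0,c)$ is strictly feasible for (D), since $37^2>30^2+19^2$.

Put

$$r=(24;30;-6),\qquad t=(1;-1;0),\qquad h=a-\gamma r=(12;1;-13)+\alpha r.$$

Then $\langle a,x^0\rangle=3630$, $\langle a,t\rangle=-1$ and $\langle a,h\rangle=1106+3420\alpha=2\beta-1$. Consequently

$$h-A^T\lambda=-\gamma r,\qquad Ah+\lambda=\frac{2\beta-1+\lambda^2}{\lambda}=\frac{\gamma\beta}{\lambda}.\tag{6}$$

*First iteration.* The point $x^0$ lies in $\mathcal Q$, so Step 1 leaves it unchanged. The vector

$$c-x^0=(13;0;-13)-(6;0;6)$$

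is a difference of complementary vectors, so $s^0=(13;0;-13)$ by Lemma 2.1. The right-hand side of (2) is $(-r,\beta/\lambda)$, and (6) gives $\gamma d(z^0)=(h,\lambda)$.

The vector $x^0+h=(42;31;-13)+\alpha r$ lies in $\mathcal Q$, because $42^2>32^2+14^2$. Thus $z^1=(x^0+h,\lambda)$.

*Second iteration.* We have $c-A^Ty^1=c-a=t-r$, and

$$x^1-(t-r)=(65+24\alpha;\ 62+30\alpha;\ -19-6\alpha).$$

This vector lies in $\mathcal Q$, since its first entry is positive and

$$(65+24\alpha)^2-(62+30\alpha)^2-(19+6\alpha)^2=20-828\alpha-360\alpha^2>0.$$

Hence $s^1=0$ by Lemma 2.1, and the right-hand side of (2) is $(r-t,(1-\beta)/\lambda)$. From (6) and $At=-1/\lambda$ we get

$$(-h-\gamma t)-A^T(-\lambda)=\gamma(r-t),\qquad A(-h-\gamma t)-\lambda=\frac{\gamma(1-\beta)}{\lambda}.$$

So $\gamma d(z^1)=(-h-\gamma t,-\lambda)$ and $z^1+\gamma d(z^1)=(x^0-\gamma t,0)$. The vectors $x^0$ and $\gamma t$ are complementary, so $P_{\mathcal Q}(x^0-\gamma t)=x^0$. Therefore $z^2=z^0$.

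The dual residual $c-A^Ty^k-s^k$ alternates between $r$ and $t-r$. Both are nonzero, so neither $w^0$ nor $w^1$ solves (1). $\square$

The squared norms of these residuals are $1512$ and $1526$. The stopping test of [4] is therefore never met for any tolerance below $1512$. The example contradicts both parts of [4, Theorem 4.1], since part (a) asserts that some accumulation point is a solution and part (b) asserts that all are.

## 6. Final remarks

The convergence proof consists of the expansion (3) and the estimates (4) and (5). It needs no Jordan algebra, spectral decomposition, merit function or splitting theory, and no rank condition on $A$. It applies unchanged to any self-dual closed convex cone in $\mathbb R^n$, including products of second-order cones.

There are two simple ways to use an arbitrary $\gamma\in(0,2)$ safely. One can omit Step 1. Alternatively, one can multiply $A$ and $b$ by a positive constant small enough that $\theta<2-\gamma$, which leaves (P) unchanged.

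We do not claim that the bound $2-\theta$ is sharp. Let $\gamma^*$ be the largest number such that the projected version converges for all $\gamma\in(0,\gamma^*)$, all starting points and all problems for which (1) is solvable. Our results give $1\leqslant\gamma^*\leqslant1.999$, and we leave its value open.
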